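# Slow Modes of Two-Server Random Walks in the Quarter-plane: Finite Sums of Geometric Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random walks in the quarter-plane with bounded, downward skip-free jumps, whose rates in the interior, on the axes and at the origin satisfy one affine relation. Given a Lyapunov function made of two geometric terms, we show that every eigenfunction of the generator that it dominates, and whose decay rate is below the Lyapunov rate, is a finite sum of geometric terms. The terms may be complex and may carry polynomial factors. For stable two-station Jackson networks with bounded batch arrivals, this covers all decay rates below the bottleneck rate. Apart from finitely many explicit values, a number in that range is a decay rate exactly when a pairwise-coupled chain joins two explicit points. Finally, we determine the rate of convergence to equilibrium of each of these networks, with arbitrary feedback.

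## 1 Introduction

We study how a homogeneous random walk in the quarter-plane approaches equilibrium. If $G$ is its generator, a solution of $Gf=-qf$ is a mode that dies out as $e^{-qt}$. We ask when such a mode can be written as

$$f(i,j)=\sum_{(\rho,\sigma)\in\Gamma}c(\rho,\sigma)\rho^i\sigma^j \tag{1}$$

with $\Gamma$ finite.

Chen, Boucherie and Goseling [4] asked this question for the invariant measure. They found that $\Gamma$ lies on the curve of the interior balance equation and is pairwise-coupled, that is, connected through shared coordinates. They later showed that it must run between two prescribed points of that curve [5]. A finite sum is therefore exceptional, and the transition probabilities have to be tuned to produce one.

For a mode, the curve moves with $q$, so one may hope that some modes have the form (1). We show that, for a large class of walks, all slow modes do. No closed form for the invariant measure is needed. The class, which we call *two-server walks*, contains the two-station networks with exponential single services, bounded Poisson batch arrivals, random routing, and server speeds that change when the other queue is empty.

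We make three contributions. First, every mode of a two-server walk that is dominated by a Lyapunov function made of two geometric terms, and is slower than the Lyapunov rate, is a finite sum of geometric terms. Complex terms and polynomial factors are allowed.

Second, we consider stable two-station Jackson networks with bounded batch arrivals and fixed speeds. Here the first result reaches up to an explicit bottleneck rate $\gamma_e$. Apart from finitely many values, a number $q$ with $\operatorname{Re}q<\gamma_e$ is a decay rate if and only if a pairwise-coupled chain of odd length joins two explicit points.

Third, these networks converge in total variation at the smallest rate $q\in(0,\gamma_e)$ for which there is a chain of three points, or at rate $\gamma_e$ if there is none.

Exact relaxation rates are known for two queues in series from Blanc [2], see also [3], and for longer series from Dieker and Warren [9]. With feedback, the known exact results concern the essential rate, which is the best rate attainable by changing finitely many transitions [14]. For two stations with single arrivals, Ignatiouk-Robert [11] showed that this rate is $\gamma_e$. Ignatiouk-Robert and Tibi [12] treated further networks with explicit Lyapunov functions, whose form we borrow. Lorek and Szekli [13] bounded the spectral gap and asked, in the $L^2$ setting, when it equals the essential gap. Our third result answers the total variation form of that question for two stations.

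Chains of coupled terms come from the compensation approach [1], and they also describe sum-of-exponential densities of reflected Brownian motion in a wedge [8]. Finite sums of exponentials occur as eigenfunctions of the Laplacian in a wedge, in Ursell's edge waves [15] and in the Robin problem [16]. We start from the usual functional equation [7, 10], but do not solve it. Our main step adapts the idea of Coburn's lemma for Toeplitz operators [6]: a solution of the transposed equation forces the range of the operator to be large.

Section 2 introduces the model. Finiteness of $\Gamma$ is proved in Section 3, and its structure is found in Section 4. Section 5 treats the relaxation rate. Examples follow in Section 6, and Section 7 lists what remains open.

## 2 Model

Consider a continuous-time random walk on $S=\mathbb N_0^2$ with generator $G$. A jump $s=(s_1,s_2)\neq0$ has rate $p_s$ in the interior, $h_s$ on the horizontal axis, $v_s$ on the vertical axis and $o_s$ at the origin. Only finitely many rates are non-zero, all jumps have $s_1,s_2\ge-1$, and no jump leaves $S$. The interior has a jump with $s_1=-1$ and a jump with $s_2=-1$. The eigenfunctions of a discrete-time walk $P$ are covered by taking $G=P-I$.

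Put
$$K(x,y)=\sum_s p_s\,(x^{s_1}y^{s_2}-1),$$
and define $H$, $V$ and $O$ in the same way from $h$, $v$ and $o$. Then $xyK$, $xH$, $yV$ and $O$ are polynomials. For $q\in\mathbb C$ we write $K_q=K+q$, and likewise $H_q,V_q,O_q$. We set
$$Q(x,y)=xyK_q(x,y).$$

**Definition 1 (Two-server walk).** The walk is a two-server walk if, for some constants $c_1,c_2$,
$$K-O=c_1(H-O)+c_2(V-O). \tag{2}$$

In a network, $O$ describes the arrivals, $H-O$ the first server and $V-O$ the second. The constant $c_k$ is the factor by which the speed of server $k$ changes when the other server is busy. The walks of [4] satisfy (2) when, in their notation, $p_{-1,-1}=0$, $h_{-1}=p_{-1,0}$ and $v_{-1}=p_{0,-1}$.

Since $O$ and $V$ contain no negative powers of $x$, relation (2) gives
$$Q(0,y)=c_1\,y\,(xH)(0,y). \tag{3}$$
Hence $Q(0,0)=0$ and $c_1\ne0$. By symmetry, $c_2\neq0$.

**Definition 2 (Sum of geometric terms).** A function $f$ on $S$ is a sum of geometric terms if it is a finite linear combination of functions
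$$\binom ik\binom jl\rho^{i-k}\sigma^{j-l},\qquad k,l\in\mathbb N_0,\quad \rho,\sigma\in\mathbb C.$$
Here $0^0=1$, and the expression is zero if $i<k$ or $j<l$. The set of points $(\rho,\sigma)$ that occur is $\Gamma(f)$. The sum is *plain* if all its terms have $k=l=0$ and $\rho\sigma\ne0$.

A function is such a sum if and only if it satisfies a non-trivial linear recurrence with constant coefficients in $i$, and one in $j$. If $(\rho,\sigma)\in\Gamma(f)$, then $\rho^i\sigma^j$ is a linear combination of translates of $f$.

**Definition 3 (Admissible pair).** Let $\gamma\in\mathbb R$. Points $(a,b')$ and $(a',b)$ of $(0,\infty)^2$ form a $\gamma$-admissible pair if $a'<a$, $b'<b$ and
$$\max\{K(a,b'),\,H(a,b'),\,K(a',b),\,V(a',b)\}<-\gamma.$$

With such a pair we associate the weight $w(i,j)=a^ib'^{\,j}+a'^{\,i}b^j$ and the compact set
$$\Omega=\bigcup_{0\le t\le1}\{(x,y)\in\mathbb C^2:\ |x|\le a^ta'^{\,1-t},\ |y|\le b'^{\,t}b^{1-t}\}.$$
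By convexity in logarithmic coordinates, $\Omega$ is the set of points for which $x^iy^j=O(w(i,j))$.

Let $\mathcal F$ be the Banach space of functions $f=O(w)$. A sum of geometric terms in $\mathcal F$ has $\Gamma(f)\subset\Omega$. Conversely, a sum with $\Gamma(f)$ in the interior of $\Omega$ belongs to $\mathcal F$.

Let $\mathcal A$ be the Banach algebra of power series $g=\sum g_{ij}x^iy^j$ with $\sum|g_{ij}|w(i,j)<\infty$. These series converge on $\Omega$. We also view them as complex measures, on which $G$ acts by $g\mapsto gG$. Under the pairing $\langle f,g\rangle=\sum f(i,j)g_{ij}$, the dual of $\mathcal A$ is $\mathcal F$, and the two actions of $G$ are bounded and adjoint.

**Lemma 1.** *For a $\gamma$-admissible pair, $Gw\le-\gamma w$ outside a finite set. The resolvent $(G+q)^{-1}$ is meromorphic for $\operatorname{Re}q<\gamma$ on both $\mathcal A$ and $\mathcal F$. The poles and their orders are the same on both spaces, and the principal parts have finite rank.*

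*Proof.* The inequality holds throughout the interior. On the horizontal axis, $Gw(i,0)=H(a,b')a^i+H(a',b)a'^{\,i}$, so it holds for large $i$. The vertical axis is symmetric.

Thus $(G-D)w\le-\gamma w$ for some diagonal matrix $D$ of finite rank. The off-diagonal entries of $G-D$ are non-negative, so $\|e^{t(G-D)}\|\le e^{-\gamma t}$. Hence $G-D+q$ is invertible for $\operatorname{Re}q<\gamma$. The analytic Fredholm theorem and duality give the rest. ∎

We call these poles *decay rates*. They are the numbers $q$ with $\operatorname{Re}q<\gamma$ for which $Gf=-qf$ has a non-zero solution in $\mathcal F$.

## 3 Finiteness of $\Gamma$

This section contains the main result.

**Theorem 1.** *Consider a two-server walk and a $\gamma$-admissible pair, and let $\operatorname{Re}q<\gamma$. If $f\in\mathcal F$ and $(G+q)^nf=0$ for some $n$, then $f$ is a sum of geometric terms, and $Q$ vanishes on $\Gamma(f)$.*

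The proof uses three lemmas. Write $Q=P-(\bar p-q)xy$, where $\bar p=\sum_s p_s$ and $P$ has non-negative coefficients. If $K(|x|,|y|)<-\gamma$, then
$$|P(x,y)|\le P(|x|,|y|)<(\bar p-\gamma)|xy|<|\bar p-q|\,|xy|. \tag{4}$$

The first lemma describes where the curve $Q=0$ leaves $\Omega$.

**Lemma 2.** *A zero of $Q$ on $\partial\Omega$ has either $|x|=a$ and $|y|\le b'$, or $|y|=b$ and $|x|\le a'$.*

*For $|x|$ close to $a$, the polynomial $Q(x,\cdot)$ has exactly one zero $Y(x)$ in $|y|\le b'$, counted with multiplicity. The function $Y$ is analytic with isolated zeros, and $H_q(x,Y(x))\neq0$. The symmetric statement holds for $|y|$ close to $b$.*

*Proof.* Every other boundary point has $(|x|,|y|)=(a^ta'^{\,1-t},b'^{\,t}b^{1-t})$ for some $t$. Since $K$ is convex in logarithmic coordinates, (4) applies there, and $Q\ne0$.

The existence, uniqueness and analyticity of $Y$ follow from (4) and Rouché's theorem. Its zeros are zeros of the non-zero polynomial $Q(x,0)$. Finally, $H$ has no negative powers of $y$, so $\operatorname{Re}H(x,Y(x))\le H(|x|,b')<-\gamma$. ∎

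The second lemma says that, modulo $Q$, every series is a function of $x$ plus a function of $y$.

**Lemma 3.** *Every $g\in\mathcal A$ can be written as*
$$g=QE+g(0,0)+g_1(x)+g_2(y),$$
*with $E,g_1,g_2\in\mathcal A$ and $g_1(0)=g_2(0)=0$.*

*Proof.* Let $Tg=\sum_{i,j\ge1}g_{ij}x^{i-1}y^{j-1}$. By (4) at the two points of the pair, the map $E\mapsto T(PE)$ has norm less than $|\bar p-q|$. Hence $E\mapsto T(QE)$ is invertible on $\mathcal A$. Choose $E$ with $T(QE)=Tg$. Then $g-QE$ has no monomial divisible by $xy$. Its constant term is $g(0,0)$, since $Q(0,0)=0$. ∎

We say that $\Delta\in\mathcal A$ *annihilates* $f$ if $\langle f,\Delta g\rangle=0$ for all $g\in\mathcal A$. Such elements form an ideal. The third lemma is the key step.

**Lemma 4.** *Let $f\in\mathcal F$ satisfy $(G+q)f=0$. Suppose that $U_0(x,y),U_1(x),U_2(y)\in\mathcal A$ and a scalar $m_0$ satisfy*
$$K_qU_0=H_qU_1+V_qU_2,\qquad U_0(0,y)=m_0,\qquad U_1(0)=c_1m_0. \tag{5}$$
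*Then $Q$, $xyH_qU_1$ and $xyV_qU_2$ annihilate $f$.*

*Proof.* The equations for $f$ in the interior and on the axes say that
$$\langle f,K_qF\rangle=\langle f,H_qF_1\rangle=\langle f,V_qF_2\rangle=0 \tag{6}$$
whenever $F\in xy\mathcal A$, and $F_1(x),F_2(y)\in\mathcal A$ have no constant term. In particular, $Q$ annihilates $f$.

Let $g\in\mathcal A$. By Lemma 3, $xyg=QE+g_1(x)+g_2(y)$. Multiplying by $H_qU_1$ and using (5), we get
$$xyH_qU_1\,g=H_q\,U_1g_1-V_q\,U_2g_2+K_qF,\qquad F=xyH_qU_1E+U_0g_2 .$$
By (6), the first two terms pair to zero with $f$. It remains to show that $F\in xy\mathcal A$.

Clearly $F(x,0)=0$. Setting $x=0$ in the decomposition of $xyg$ gives $g_2(y)=-Q(0,y)E(0,y)$. Therefore, by (3) and (5),
$$F(0,y)=\big[y\,(xH)(0,y)\,c_1m_0-m_0Q(0,y)\big]E(0,y)=0 .$$
So $xyH_qU_1$ annihilates $f$, and so does $xyV_qU_2=QU_0-xyH_qU_1$. ∎

Lemmas 3 and 4 remain valid with coefficients in $\Lambda=\mathbb C[\varepsilon]/(\varepsilon^n)$ and with $q+\varepsilon$ in place of $q$. Indeed, the operator inverted in Lemma 3 changes by the nilpotent scalar $\varepsilon$, and every other step is $\Lambda$-linear.

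*Proof of Theorem 1.* Assume $f\ne0$. Multiply both points of the pair by a factor slightly larger than one, so that the pair remains $\gamma$-admissible. This gives spaces $\mathcal A'\subset\mathcal A$ and $\mathcal F'\supset\mathcal F$.

By Lemma 1, $q$ is a pole on these spaces, and we may take $n$ to be its order. With $N=-(G+q)$, we have $N^nf=0$, and there is $m\in\mathcal A'$ with $mN^n=0\neq mN^{n-1}$. Put
$$f_\varepsilon=\sum_{k<n}\varepsilon^kN^{n-1-k}f,\qquad m_\varepsilon=\sum_{k<n}\varepsilon^k\,mN^{n-1-k}.$$
Over $\Lambda$, both are sent to zero by $G+q+\varepsilon$.

*Step 1: a solution of (5).* Let $c_0=1-c_1-c_2$. Relation (2) reads
$$K_{q+\varepsilon}=c_1H_{q+\varepsilon}+c_2V_{q+\varepsilon}+c_0O_{q+\varepsilon}.$$
If $c_0=0$, take $(U_0,U_1,U_2)=(1,c_1,c_2)$.

Otherwise, split $m_\varepsilon=m_0+m_1+m_2+m_3$ into its parts at the origin, on the horizontal axis, on the vertical axis and in the interior. The equation for $m_\varepsilon$ is
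$$O_{q+\varepsilon}m_0+H_{q+\varepsilon}m_1+V_{q+\varepsilon}m_2+K_{q+\varepsilon}m_3=0 .$$
Hence (5) holds over $\Lambda$ with
$$U_0=m_0+c_0m_3,\qquad U_1=c_1m_0-c_0m_1,\qquad U_2=c_2m_0-c_0m_2 .$$

In both cases, Lemma 4 gives three annihilators of $f_\varepsilon$. Modulo the ideal that they generate, their values at $\varepsilon=0$ are multiples of $\varepsilon$. The $n$-th powers of these values therefore annihilate $f_\varepsilon$, and hence its coefficient $f$. From now on we set $\varepsilon=0$. We have shown that
$$Q^n,\qquad (xyH_qU_1)^n,\qquad (xyV_qU_2)^n \tag{7}$$
annihilate $f$.

*Step 2: $U_1$ and $U_2$ are non-zero.* This is clear if $c_0=0$. Let $c_0\ne0$ and suppose that $U_2=0$. Then $QU_0=xyH_qU_1$. Evaluating at $(x,Y(x))$ with $|x|=a$, Lemma 2 gives $U_1=0$. Hence also $U_0=0$. This forces $mN^{n-1}=0$, a contradiction. The case $U_1=0$ is symmetric.

*Step 3: polynomial annihilators.* The function $U_1$ is analytic near the disc $|x|\le a$, because $m\in\mathcal A'$. It is therefore a non-zero polynomial times a unit of $\mathcal A$. The same holds for $U_2$. So in (7) we may replace $U_1$ and $U_2$ by non-zero polynomials.

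Let $D$ be the greatest common divisor of $Q$, $xyH_qU_1$ and $xyV_qU_2$. Suppose that $D$ has a zero in $\Omega$. Every connected component of a complex algebraic curve is unbounded, so $D$ has a zero on $\partial\Omega$. By Lemma 2 and symmetry, we may assume that it is $(x_0,Y(x_0))$ with $|x_0|=a$.

This is a simple zero of $Q(x_0,\cdot)$, so $Q/D$ does not vanish there. Hence $D(x,Y(x))=0$ for all $x$ near $x_0$. It follows that $Y(x)H_q(x,Y(x))U_1(x)$ vanishes near $x_0$, contrary to Lemma 2.

Thus $D$ has no zero in $\Omega$, and $1/D\in\mathcal A$. Dividing (7) by $D^n$ gives three polynomial annihilators without a common factor. They have finitely many common zeros. By the Nullstellensatz, $f$ is annihilated by a non-zero polynomial in $x$ and by one in $y$. These are recurrences in $i$ and $j$, so $f$ is a sum of geometric terms. Since $Q^n$ annihilates $f$, the polynomial $Q$ vanishes on $\Gamma(f)$. ∎

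The theorem describes the slow part of the transient behaviour.

**Corollary 1.** *Consider a two-server walk and a $\gamma$-admissible pair. For $\varphi\in\mathcal F$,*
$$e^{tG}\varphi=\sum_{q,k}t^ke^{-qt}f_{q,k}+O(e^{-\gamma t}\|\varphi\|)\quad\text{in }\mathcal F .$$
*The sum is finite, it involves only $\operatorname{Re}q\le\gamma$, and every $f_{q,k}$ is a sum of geometric terms.*

*Proof.* The pair is also admissible for a slightly larger $\gamma$. As $G$ is bounded, there are finitely many poles with $\operatorname{Re}q\le\gamma$. Apply Theorem 1 to the ranges of their Riesz projections. On the complementary subspace, the spectrum of $-G$ is a compact subset of $\operatorname{Re}q>\gamma$. ∎

## 4 Structure of $\Gamma$

From here on we consider two-station Jackson networks with batch arrivals, which we simply call *networks*. Batches $s\in\mathbb N_0^2$, of finitely many sizes, arrive at rates $o_s$. Server $k$ works at rate $\mu_k$. A customer that it has served moves to the other station with probability $r_k$, and otherwise leaves. We assume $\theta=1-r_1r_2>0$. Put
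$$\ell_k(u)=1-r_k+r_ku,\qquad M_1=\frac{\ell_1(y)}x-1,\qquad M_2=\frac{\ell_2(x)}y-1 .$$
Then
$$K=O+\mu_1M_1+\mu_2M_2,\qquad H=K-\mu_2M_2,\qquad V=K-\mu_1M_1,$$
so (2) holds with $c_1=c_2=1$. Let $\nu_1,\nu_2$ solve the traffic equations. We assume stability, in the form $0<\nu_k<\mu_k$.

Define
$$\begin{aligned}\kappa_1(x)&=K(x,\ell_2(x))=O(x,\ell_2(x))+\theta\mu_1(1/x-1),\\ \kappa_2(y)&=K(\ell_1(y),y)=O(\ell_1(y),y)+\theta\mu_2(1/y-1).\end{aligned}$$
Each $\kappa_k$ is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Moreover, $\kappa_k(1)=0$ and $\kappa_k'(1)=\theta(\nu_k-\mu_k)<0$. So it has a minimum $-\gamma_k<0$ at a point $a_k>1$. The *bottleneck rate* is
$$\gamma_e=\min(\gamma_1,\gamma_2).$$

We first check that Theorem 1 applies up to this rate.

**Lemma 5.** *For $0<\gamma<\gamma_e$ there are $a\in(1,a_1]$ and $b\in(1,a_2]$ such that $(a,\ell_2(a))$ and $(\ell_1(b),b)$ form a $\gamma$-admissible pair.*

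*Proof.* We need $\kappa_1(a),\kappa_2(b)<-\gamma$, $\ell_1(b)<a$ and $\ell_2(a)<b$. If $(a,b)=(a_1,a_2)$ fails, then by symmetry we may assume $\ell_1(a_2)\ge a_1$. Choose $b_0\in(1,a_2]$ with $\ell_1(b_0)=a_1$. Then $\ell_2(a_1)=1+r_1r_2(b_0-1)<b_0$. So $a=a_1$ and $b$ slightly below $b_0$ will do, provided that $-\kappa_2(b_0)\ge\gamma_1$.

Let $\phi_1(u)=O(1+u,1+r_2u)$ and $\phi_2(u)=O(1+r_1u,1+u)$. Both $\phi_1(u)$ and $\phi_2(u)-\phi_1(r_1u)$ have non-negative coefficients and no constant term. Define $L\phi=u(1+u)\phi'-\phi$, so that $Lu^k=(k-1)u^k+ku^{k+1}$. It follows that $(L\phi_2)(u)\ge(L\phi_1)(r_1u)$ for $u\ge0$. Using $\kappa_2'(b_0)\le0$ and $\kappa_1'(a_1)=0$, we obtain
$$-\kappa_2(b_0)\ge(L\phi_2)(b_0-1)\ge(L\phi_1)(a_1-1)=\gamma_1 .\qquad∎$$

Fix such a $\gamma$ and such a pair. The network is irreducible, and $w(i,j)\ge\max(a^i,b^j)$. By Lemma 1 it is ergodic, and its stationary law $\pi$ satisfies $\pi(w)<\infty$.

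Let $\operatorname{Re}q<\gamma$. By Rouché's theorem, the polynomial $x(\kappa_1(x)+q)$ has exactly one zero $x_q$ in $|x|\le a$, counted with multiplicity. It satisfies $0<|x_q|<a$. Define $y_q$ in the same way from $\kappa_2$, and put
$$z^h=(x_q,\ell_2(x_q)),\qquad z^v=(\ell_1(y_q),y_q).$$
At $z^h$ the interior curve $Q=0$ meets the horizontal curve $xH_q=0$. At $z^v$ it meets the vertical curve $yV_q=0$.

**Definition 4 (Chain).** A chain at level $q$ is a sequence of $2k+1$ points of $\Omega$,
$$z^h=(\rho_0,\sigma_0),\ (\rho_1,\sigma_0),\ (\rho_1,\sigma_1),\ \dots,\ (\rho_k,\sigma_k)=z^v,$$
such that, for $0\le n<k$,
$$(x-\rho_n)(x-\rho_{n+1})\ \text{ divides }\ Q(x,\sigma_n),\qquad (y-\sigma_n)(y-\sigma_{n+1})\ \text{ divides }\ Q(\rho_{n+1},y).$$
It is *regular* unless two consecutive points coincide at a singular point of $Q=0$.

A chain is a pairwise-coupled set in which a point may be its own partner at a multiple root. The curve has no singular point on the axes, because $Q(0,y)=\mu_1y\ell_1(y)$, $Q(x,0)=\mu_2x\ell_2(x)$ and $r_1r_2<1$. So every chain is regular unless $-q$ is one of the finitely many critical values of $K$.

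**Theorem 2.** *Consider a stable network with the pair of Lemma 5, and let $\operatorname{Re}q<\gamma$.*

1. *If $q$ is a decay rate, then there is a chain at level $q$.*
2. *If there is a regular chain at level $q$, then $q$ is a decay rate, with an eigenfunction $f$ for which $\Gamma(f)$ is contained in the chain.*
3. *If an eigenfunction $f\in\mathcal F$ is a plain sum, then $\Gamma(f)$ is a chain of distinct points. In particular, $f$ has an odd number of terms.*

The proof is a dimension count, which we prepare in two lemmas. Let $B=\mathbb C[x,y]/(Q)$. Neither $x$ nor $y$ divides $Q$, so $B$ embeds in $B[1/(xy)]$. In that ring,
$$O_q=-\mu_1M_1-\mu_2M_2,\qquad H_q=-\mu_2M_2,\qquad V_q=-\mu_1M_1 . \tag{8}$$
Hence $xM_k,yM_k\in B$ for $k=1,2$, and
$$\mathcal M=B+\mathbb CM_1=B+\mathbb CM_2$$
is a $B$-module. We have $M_1\notin B$, since otherwise $Q(0,y)$ would divide $\ell_1(y)$. Likewise $M_2\notin B$.

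**Lemma 6.** *The solutions of $(G+q)f=0$ correspond bijectively to the linear functionals on $\mathcal M$ that vanish on $\mathbb C[y]M_1+\mathbb C[x]M_2$. Moreover,*
$$\mathcal M/BM_2\cong\mathbb C[x]/\big(x(\kappa_1(x)+q)\big),$$
*with $y$ acting as $\ell_2(x)$. The symmetric statement holds for $M_1$.*

*Proof.* The interior equations say that $\langle f,\cdot\rangle$ is a functional on $B$. Extend it by $\langle f,M_1\rangle=0$. By (8), the equation at the origin becomes $\langle f,M_2\rangle=0$. The equations on the axes become $\langle f,x^iM_2\rangle=\langle f,y^jM_1\rangle=0$ for $i,j\ge1$.

Next, $\mathcal M/BM_2\cong B/(B\cap BM_2)$. The ideal $B\cap BM_2$ is generated by $yM_2=\ell_2(x)-y$ and $xM_2=-xH_q/\mu_2$. This gives the stated quotient. ∎

Now let $f\in\mathcal F$ be an eigenfunction, and set
$$R=B/\{g\in B:\ \langle f,g\mathcal M\rangle=0\}.$$
If a polynomial $g$ annihilates $f$, then $xg$ and $yg$ vanish in $R$. By Theorem 1, $R$ is therefore finite-dimensional. It is a direct sum of local algebras $R_z$, with $z\in\Gamma(f)\cup\{(0,0)\}\subset\Omega$.

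Let $R^\rho$ be the sum of those $R_z$ for which $z$ has first coordinate $\rho$, and put $N_\rho=\dim R^\rho$. The image $X^\rho$ of $\mathbb C[x]$ in $R^\rho$ has the form $\mathbb C[x]/(x-\rho)^{n_\rho}$.

**Lemma 7.** *For $\rho\neq x_q$ we have $N_\rho=2n_\rho$. For $\rho=x_q$ we have $N_\rho=2n_\rho-1$, and the non-zero element $(x-\rho)^{n_\rho-1}$ of $X^\rho$ lies in $R_{z^h}$. The symmetric statements hold for the second coordinate. The images $X$ of $\mathbb C[x]$ and $X'$ of $\mathbb C[y]$ in $R$ share only the constants.*

*Proof.* The map $\mathcal M\to R^*$ that sends $M$ to $g\mapsto\langle f,gM\rangle$ is onto, by the definition of $R$. Let $\psi$ be the image of $M_2$, and consider the map $R\to R^*$, $g\mapsto g\psi$. It respects the local decomposition.

Its cokernel is a quotient of $\mathcal M/BM_2$ supported in $\Omega$. By Lemma 6, the cokernel has dimension at most one and is supported at $z^h$. Hence the kernel has dimension at most one and lies in $R_{z^h}$.

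Let $\delta_\rho$ be the dimension of the intersection of this kernel with $X^\rho$. Then $\delta_\rho\le1$, and $\delta_\rho=0$ unless $\rho=x_q$. We have $X=\bigoplus_\rho X^\rho$, and $\psi$ vanishes on $X$. So all functionals in $X^\rho\psi$ vanish on $X^\rho$, which gives
$$n_\rho-\delta_\rho\le N_\rho-n_\rho . \tag{9}$$
Summing over $\rho$ yields $2\dim X\le\dim R+1$. By symmetry, $2\dim X'\le\dim R+1$.

On the other hand, apply Lemma 3 to a slightly enlarged pair. Its series are analytic near $\Omega$ and so have images in $R$. This shows that $R=X+X'$. Both subspaces contain $1$, so
$$\dim X+\dim X'\ge\dim R+1 .$$
All these inequalities are therefore equalities. In particular, $X\cap X'=\mathbb C$ and $\delta_{x_q}=1$. For $\rho=x_q$, the kernel is thus a non-zero ideal of $X^\rho$, so it contains $(x-\rho)^{n_\rho-1}$. ∎

*Proof of Theorem 2.* (1) Take $\dim R_z$ copies of each point $z$, and set aside one copy of $z^h$. By Lemma 7, there remain $2n'_\rho$ copies with first coordinate $\rho$, where $n'_\rho=n_\rho$ for $\rho\ne x_q$ and $n'_\rho=n_\rho-1$ for $\rho=x_q$.

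Suppose that $z=(\rho,\sigma)$ and that $\sigma$ is a simple root of $Q(\rho,\cdot)$. Then $x$ generates $R_z$, so $\dim R_z\le n_\rho$. If $\rho=x_q$ and $z\neq z^h$, Lemma 7 improves this to $\dim R_z\le n_\rho-1$. In every case, at most $n'_\rho$ copies of $z$ remain.

List the remaining copies above $\rho$ with equal points adjacent, and match positions $l$ and $l+n'_\rho$. Two copies of the same point are then matched only at a multiple root. This matching covers everything except one copy of $z^h$. In the same way, we match copies with equal second coordinate, covering everything except one copy of $z^v$.

Start at the exceptional copy of $z^h$, and follow the second and the first matching alternately. The path can stop only at the exceptional copy of $z^v$. It is a chain.

(2) Let $\mathfrak m_0,\dots,\mathfrak m_{2k}$ be the maximal ideals of $B$ at the points of the chain, and let $J$ be their product. A submodule of finite codimension in $\mathcal M$ has non-zero localization at every point of the curve. By Nakayama's lemma, multiplication by any $\mathfrak m_l$ strictly decreases it. Hence
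$$\dim\mathcal M/J\mathcal M\ge2k+1 .$$

For $1\le n\le k$ we have $x-\rho_n\in\mathfrak m_{2n-1}\mathfrak m_{2n}$. If the two points differ, this holds because the product equals the intersection. If they coincide, it holds because $\partial_yQ=0\ne\partial_xQ$ there. In addition,
$$x_qM_2=-xH_q/\mu_2-(x-x_q)M_2\in\mathfrak m_0\mathcal M .$$
Thus $M_2\prod_{n=1}^k(x-\rho_n)\in J\mathcal M$. The image of $\mathbb C[x]M_2$ in $\mathcal M/J\mathcal M$ therefore has dimension at most $k$. The same holds for $\mathbb C[y]M_1$.

Some non-zero functional on $\mathcal M/J\mathcal M$ vanishes on both images. By Lemma 6 it gives a solution $f\ne0$, which is a sum of geometric terms at the points of the chain.

These points are interior to $\Omega$. Indeed, $|\rho_0|<a$, and $|\rho_n|=a$ with $n\ge1$ would give $Q(\rho_n,\cdot)$ two zeros in $|y|\le b'$, contrary to Lemma 2. Likewise $|\sigma_n|<b$ for all $n$. Hence $f\in\mathcal F$.

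(3) Write $f$ as in (1). The sum $\sum c(\rho,\sigma)\sigma^jM_1(\rho,\sigma)$ vanishes for $j\ge1$, and hence also for $j=0$. So the functional of Lemma 6 is $g\mapsto\sum c(\rho,\sigma)g(\rho,\sigma)$, and $R$ is the algebra of functions on $\Gamma(f)$.

Each point now has one copy. By Lemma 7, each coordinate value occurs at most twice. The indicator function of the chain constructed in (1) therefore lies in $X\cap X'$. It is constant, so the chain is all of $\Gamma(f)$. ∎

## 5 The relaxation rate

Let $P_t=e^{tG}$, and define the relaxation rate by
$$\gamma_{\rm rel}=\sup\{\gamma:\ \|P_t(z,\cdot)-\pi\|_{TV}=O(e^{-\gamma t})\text{ for every }z\in S\}.$$
We show that it is determined by the chains of three points.

For $0<q<\gamma_e$, let $\rho=x_q$ and $\sigma=y_q$. These are the smallest positive solutions of $\kappa_1(\rho)=-q$ and $\kappa_2(\sigma)=-q$, and both exceed one. Put $\alpha=\ell_1(\sigma)$ and $\beta=\ell_2(\rho)$. A chain of three points can only be
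$$(\rho,\beta),\quad(\alpha,\beta),\quad(\alpha,\sigma).$$
These points lie in $\Omega$ whenever $q<\gamma$. They form a chain exactly when both divided differences
$$d_1(q)=\frac{K(\rho,\beta)-K(\alpha,\beta)}{\rho-\alpha},\qquad d_2(q)=\frac{K(\alpha,\sigma)-K(\alpha,\beta)}{\sigma-\beta}$$
vanish. A quotient with zero denominator is read as a partial derivative. When $\rho\ne\alpha$ and $\sigma\neq\beta$, the condition is the single equation $K(\alpha,\beta)=-q$.

**Theorem 3.** *For a stable two-station Jackson network with bounded batch arrivals, $\gamma_{\rm rel}$ is the smallest $q\in(0,\gamma_e)$ with $d_1(q)=d_2(q)=0$. If there is no such $q$, then $\gamma_{\rm rel}=\gamma_e$. The latter is always the case when $r_1r_2=0$.*

We use the standard coupling, in which copies of the network share their arrivals, service attempts and routing decisions. An attempt at an empty station has no effect. This coupling preserves the coordinatewise order.

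The first of two lemmas builds a test function on the three points, whether or not they form a chain. Let $e_i=\sum_{k<i}\rho^k\alpha^{i-1-k}$ and $e'_j=\sum_{k<j}\sigma^k\beta^{j-1-k}$, with sums starting at $k=0$. Define
$$f_q(i,j)=(1-1/\alpha)\,e_{i+1}\beta^j+(1-1/\beta)\,\alpha^ie'_{j+1}-\alpha^i\beta^j .$$
This function belongs to $\mathcal F$ for $q<\gamma$.

**Lemma 8.** *We have $(G+q)f_q=\Phi(q)\,\alpha^i\beta^j$, where*
$$\Phi=(\rho-1)(d_1+r_2d_2)=(\sigma-1)(d_2+r_1d_1).$$
*The function $\Phi$ is negative for small $q>0$, and it vanishes exactly when $d_1=d_2=0$. If $r_1r_2>0$, the increments of $f_q$ in both coordinates are bounded below by a positive constant.*

*Proof.* Extend $f_q$ to $i,j\ge-1$ by the same formula. Let Laurent polynomials act as difference operators, with $x$ and $y$ as the shifts. If $\rho\ne\alpha$ and $\sigma\ne\beta$, then
$$f_q=\frac{(1-1/\alpha)\rho}{\rho-\alpha}\rho^i\beta^j-\frac{\theta(\rho-1)(\sigma-1)}{(\rho-\alpha)(\sigma-\beta)}\alpha^i\beta^j+\frac{(1-1/\beta)\sigma}{\sigma-\beta}\alpha^i\sigma^j .$$
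At the three points, $M_1$ takes the values $-\theta(\rho-1)/\rho$, $-r_1(\sigma-\beta)/\alpha$ and $0$. Together with the symmetric computation, this gives
$$M_1f_q=-\theta(\rho-1)(1-1/\alpha)\,e_i\beta^j,\qquad M_2f_q=-\theta(\sigma-1)(1-1/\beta)\,\alpha^ie'_j . \tag{10}$$
These are identities between continuous functions of $(\rho,\sigma)$, so they hold in all cases.

Since $e_0=e_0'=0$, it follows that $Gf_q=Kf_q$ on all of $S$. Now $e_{i+1}$ is the divided difference of $x^{i+1}$ at $\rho$ and $\alpha$, and $K_q(\rho,\beta)=K_q(\alpha,\sigma)=0$. The product rule for divided differences gives
$$K_qf_q=\big[(\alpha-1)d_1+(\beta-1)d_2-K_q(\alpha,\beta)\big]\alpha^i\beta^j .$$
As $-K_q(\alpha,\beta)=(\rho-\alpha)d_1=(\sigma-\beta)d_2$, we obtain both expressions for $\Phi$. Since $r_1r_2<1$, they vanish only if $d_1=d_2=0$.

Integration against $\pi$ gives $q\,\pi(f_q)=\Phi(q)\,\pi(\alpha^i\beta^j)$. As $q\downarrow0$, we have $f_q\to-1$ pointwise, with $|f_q|\le Cw$. Hence $\Phi(q)<0$ for small $q$.

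Finally, let $D_1,D_2$ be the two forward increments of $f_q$ at $(i,j)$. Then
$$D_1-r_1D_2=-M_1f_q(i+1,j),\qquad D_2-r_2D_1=-M_2f_q(i,j+1).$$
If $r_1r_2>0$, then $\alpha,\beta>1$, and (10) bounds both right-hand sides below by some $c>0$. Solving gives $D_1,D_2\ge c$. ∎

The second lemma is a bound by change of measure. For single arrivals, the corresponding bound on the essential rate is in [11, 12].

**Lemma 9.** $\gamma_{\rm rel}\le\gamma_e$.

*Proof.* Assume $\gamma_1\le\gamma_2$, and put $z^*=(a_1,\ell_2(a_1))$. We claim that $\partial_yK(z^*)\le0$. In logarithmic coordinates, $K$ is convex, the curve $y=\ell_2(x)$ is the graph of a convex function, and $\nabla K(z^*)$ is normal to this graph. The point $(\ell_1(a_2),a_2)$ lies strictly above the graph, and hence above its tangent at $z^*$. So $\partial_yK(z^*)>0$ would imply $-\gamma_2>-\gamma_1$. This proves the claim.

Let $Z$ be the network and $\tau$ its hitting time of $\{i=0\}$. Until $\tau$, it agrees with the walk on $\mathbb Z\times\mathbb N_0$ that has rates $p$ and $h$. Tilt that walk by multiplying the rate of each jump $s$ by $(z^*)^s$. Since $K(z^*)=H(z^*)=-\gamma_1$, the original law up to time $t$ has density $e^{-\gamma_1t}(z^*)^{Z_0-Z_t}$ with respect to the tilted law.

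Under the tilted law, $Z^1+cZ^2$ is a martingale with bounded jumps, where $c=r_2a_1/\ell_2(a_1)$. This is because $K(x,\ell_2(x))=H(x,\ell_2(x))=\kappa_1(x)$ and $\kappa_1'(a_1)=0$. By the claim, $Z^2$ has non-positive drift away from zero. So, started on the horizontal axis, $\sup_{u\le t}|Z_u-Z_0|=o(t)$ in probability. For fixed $\epsilon>0$ and $N\sim\epsilon t$, it follows that
$$\mathbb P_{(N,0)}(\tau>t)\ge e^{-\gamma_1t-CN}$$
for large $t$, with $C$ independent of $\epsilon$.

Since $\nu_1>0$, a suitable arrival followed by services at station 2 leads from $(i,0)$ to $(i+k,0)$, for a fixed $k\ge1$, without decreasing $Z^1$. Take $N\in1+k\mathbb N$ and repeat this path. We obtain
$$\mathbb P_{(1,0)}(\tau>t)\ge e^{-\gamma_1t-C'N}. \tag{11}$$

Now couple $Z$ from $(1,0)$ with a copy $Z'$ from $(2,0)$. On $\{\tau>t\}$ they differ by $(1,0)$. For the increasing function $\varphi(i,j)=\min(i+j,L)$ with $L\in\mathbb N$,
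$$\mathbb P(\tau>t)\le\mathbb E\varphi(Z'_t)-\mathbb E\varphi(Z_t)+\mathbb P(Z^1_t+Z_t^2\ge L).$$
By Lemma 1, the last term is exponentially small in $L$, uniformly in $t$. If $0<\gamma'<\gamma_{\rm rel}$, a choice of $L$ proportional to $t$ gives $\mathbb P(\tau>t)=O(te^{-\gamma't})$. Comparing with (11) and letting $\epsilon\downarrow0$ yields $\gamma'\le\gamma_1$. ∎

*Proof of Theorem 3.* Suppose first that $r_1r_2=0$, say $r_1=0$. Then $z^v=(1,y_q)$, and $Q(1,y)=y(\kappa_2(y)+q)$ has only one zero in $|y|\le b$. So no chain has $k\ge1$. A chain with $k=0$ requires $x_q=1$, that is, $q=0$.

By Theorem 2, zero is the only decay rate, for every $\gamma<\gamma_e$. Its contribution in Corollary 1 is a polynomial in $t$. For bounded $\varphi$, this polynomial equals $\pi(\varphi)$ by ergodicity. Hence $\gamma_{\rm rel}\ge\gamma_e$, and Lemma 9 gives equality.

Now let $r_1r_2>0$. Let $q^*$ be the first zero of $\Phi$ in $(0,\gamma_e)$, or $\gamma_e$ if there is none. Fix $0<q<q^*$, so that $\Phi(q)<0$. Couple copies $Z\le Z'$ started from $0$ and $z$, and put
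$$F(t)=\mathbb Ef_q(Z'_t)-\mathbb Ef_q(Z_t).$$
The function $\alpha^i\beta^j$ is increasing, so Lemma 8 gives $F'\le-qF$. The same lemma gives $F(t)\ge c\,\mathbb P(Z_t\neq Z'_t)$. Therefore
$$\|P_t(z,\cdot)-P_t(0,\cdot)\|_{TV}\le Cw(z)e^{-qt}.$$
Since $\pi(w)<\infty$, integration over $z$ and the triangle inequality give $\gamma_{\rm rel}\ge q$. Thus $\gamma_{\rm rel}\ge q^*$.

If $q^*=\gamma_e$, Lemma 9 finishes the proof. Otherwise choose $\gamma\in(q^*,\gamma_e)$. Then $f_{q^*}$ is a non-zero eigenfunction, so the resolvent on $\mathcal A$ has a pole at $q^*$. Some matrix entry $(z,z')$ then has a pole there. For $\operatorname{Re}q<0$,
$$\int_0^\infty e^{qt}\big(P_t(z,z')-\pi(z')\big)\,dt=-(G+q)^{-1}(z,z')+\frac{\pi(z')}q .$$
The left-hand side is analytic for $\operatorname{Re}q<\gamma_{\rm rel}$. Hence $\gamma_{\rm rel}\le q^*$. ∎

## 6 Examples

We first write out Theorem 3 for the classical network.

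**Example 1 (Single arrivals).** Let single customers arrive at rates $\lambda_1$ and $\lambda_2$. Then $\gamma_e=\theta\min_k(\sqrt{\mu_k}-\sqrt{\nu_k})^2$, and $\rho,\sigma$ are the smaller solutions of
$$\theta(\rho-1)(\mu_1/\rho-\nu_1)=q=\theta(\sigma-1)(\mu_2/\sigma-\nu_2).$$
The polynomial $Q$ is quadratic in each variable. By the formula for the product of the roots, $d_1=d_2=0$ becomes
$$\rho\alpha\,(\lambda_1\beta+\mu_2r_2)=\mu_1\beta\,\ell_1(\beta),\qquad \sigma\beta\,(\lambda_2\alpha+\mu_1r_1)=\mu_2\alpha\,\ell_2(\alpha).$$

The time-reversed process is a network with the same $\gamma_e$, and $\pi$ is a geometric term. Apply Corollary 1 to the reversed process. For every $\gamma<\gamma_e$, it expands $P_t(z,z')$, with pointwise error $O(e^{-\gamma t})$, into finitely many sums of geometric terms in $z'$. Jackson's product form is the first of them.

The second example shows that strong feedback makes a network slower than its bottleneck.

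**Example 2 (Symmetric network).** In Example 1, let $\mu_k=1$, $r_k=r$ and $\nu_k=\nu$. The equations reduce to
$$r\nu\rho^2+\big(r+(1-r)\nu\big)\rho=1+r .$$
The positive root exceeds one. It lies below $a_1=\nu^{-1/2}$ exactly when $r>\sqrt\nu/(1+\sqrt\nu)$. Therefore
$$\gamma_{\rm rel}=\begin{cases}(1-r^2)(1-\sqrt\nu)^2,& r\le\sqrt\nu/(1+\sqrt\nu),\\[2pt] (1-r^2)(\rho-1)(1/\rho-\nu),&\text{otherwise.}\end{cases}$$

For an instance in integers, rescale time and take $\lambda_k=1$, $\mu_k=12$ and $r_k=1/2$. Then $\gamma_e\approx3.15$, while $\gamma_{\rm rel}=3$. The corresponding mode is
$$f(i,j)=4\cdot2^i(3/2)^j-9\,(3/2)^{i+j}+4\,(3/2)^i2^j .$$

The last example shows that chains of every odd length occur.

**Example 3 (Long chains).** In Example 2, fix $\nu$ and $L\in\mathbb N$. For $r$ close to one, there are decay rates $0<q_1<\dots<q_L<\gamma_e$ such that $q_k$ has a plain eigenfunction with $2k+1$ terms.

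To see this, for $0\le q\le\gamma_e$ put $t_0=x_q$, $t_1=\ell_1(t_0)$ and
$$t_{n+1}t_{n-1}=\frac{t_n\,\ell_1(t_n)}{(1-r)\nu t_n+r}.$$
Then $t_{n-1}$ and $t_{n+1}$ are the roots of $Q(\cdot,t_n)$. At $q=\gamma_e$ we have $t_0=\nu^{-1/2}$, and induction gives
$$t_{n+1}/t_n=1-(1-r)(1-\sqrt\nu)+o(1-r)\qquad(r\to1)$$
for each fixed $n$. So $t_0>\dots>t_{L+1}$ at $q=\gamma_e$ when $r$ is close to one. At $q=0$, on the other hand, $t_2>t_1$.

Let $q_k$ be the largest $q$ at which $t_0>\dots>t_{k+1}$ fails. The weak inequalities hold there, so $q_k>0$ and $t_0>t_1$. If the first equality were $t_n=t_{n+1}$ with $n<k$, the recursion would give $t_{n+2}=t_{n-1}>t_{n+1}$. Hence $t_0>\dots>t_k=t_{k+1}$ at $q_k$. This also shows that the $q_k$ increase strictly.

The recursion now gives $t_{2k+1-n}=t_n$. So
$$(t_0,t_1),\ (t_2,t_1),\ (t_2,t_3),\ \dots,\ (t_{2k},t_{2k+1})$$
is a chain of distinct positive points. The eigenfunction constructed in Theorem 2(2) is therefore plain, and by Theorem 2(3) it uses all of them.

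## 7 Conclusion

For two-server walks, every mode that is dominated by an admissible weight and is slower than its rate is a finite sum of geometric terms. A form that is exceptional for invariant measures is thus the rule for slow modes. For stable two-station networks with bounded batch arrivals, pairwise-coupled chains locate the decay rates below the bottleneck rate, and the chains of three points determine the relaxation rate.

Several questions remain open. We have not decided whether a non-regular chain always produces a mode, nor for which networks all decay rates are real. Our results do not describe the spectrum beyond $\gamma_e$. Finally, Lemma 4 uses the splitting of a series into a function of $x$ and a function of $y$. Batch services and networks with three or more stations lack this splitting and will need a different idea.

## References

[1] I. J. B. F. Adan, J. Wessels and W. H. M. Zijm. A compensation approach for two-dimensional Markov processes. *Adv. Appl. Probab.* 25, 1993.

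[2] J. P. C. Blanc. The relaxation time of two queueing systems in series. *Stochastic Models* 1, 1985.

[3] J. P. C. Blanc and E. A. van Doorn. Relaxation times for queueing systems. CWI Report OS-R8407, 1984.

[4] Y. Chen, R. J. Boucherie and J. Goseling. The invariant measure of random walks in the quarter-plane: representation in geometric terms. *Probab. Engrg. Inform. Sci.* 29, 2015. arXiv:1207.5335.

[5] Y. Chen, R. J. Boucherie and J. Goseling. Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. *Queueing Syst.* 84, 2016. arXiv:1502.07218.

[6] L. A. Coburn. Weyl's theorem for nonnormal operators. *Michigan Math. J.* 13, 1966.

[7] J. W. Cohen and O. J. Boxma. *Boundary Value Problems in Queueing System Analysis.* North-Holland, 1983.

[8] A. B. Dieker and J. Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. *Electron. Commun. Probab.* 14, 2009. arXiv:0712.0844.

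[9] A. B. Dieker and J. Warren. Series Jackson networks and noncrossing probabilities. *Math. Oper. Res.* 35, 2010.

[10] G. Fayolle, R. Iasnogorodski and V. Malyshev. *Random Walks in the Quarter-Plane.* Springer, 1999.

[11] I. Ignatiouk-Robert. On the spectrum of Markov semigroups via sample path large deviations. *Probab. Theory Related Fields* 134, 2006.

[12] I. Ignatiouk-Robert and D. Tibi. Explicit Lyapunov functions and estimates of the essential spectral radius for Jackson networks. arXiv:1206.3066.

[13] P. Lorek and R. Szekli. Computable bounds on the spectral gap for unreliable Jackson networks. *Adv. Appl. Probab.* 47, 2015. arXiv:1101.0332.

[14] V. A. Malyshev and F. M. Spieksma. Intrinsic convergence rate of countable Markov chains. *Markov Process. Related Fields* 1, 1995.

[15] F. Ursell. Edge waves on a sloping beach. *Proc. Roy. Soc. London A* 214, 1952.

[16] M. A. Lyalinov. A comment on eigenfunctions and eigenvalues of the Laplace operator in an angle with Robin boundary conditions. *J. Math. Sci.* 252, 2021.
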